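# Variance thresholds for inference on autoregressions with non-stationary white noise innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Politis proved a Gaussian approximation and a wild bootstrap theorem for the Yule–Walker estimator $\hat a$ under dependent, non-stationary white noise. They require the linear part of $n(\hat a-a)$ to have variance of order $n$. We determine how far this requirement can be lowered. Fix the order $p$ and let that variance be at least $v_n$. Suppose the innovations have $m>4$ moments and physical dependence tails of order $k^{-\alpha}$, where $\alpha>0$ and $\alpha\ne 1/2-2/m$. The Gaussian approximation holds uniformly if $v_n\gg n^{\max(4/m,\,1-2\alpha)}$, and a wild bootstrap whose blocks end at exit times is consistent throughout this range. Outside it, no procedure is uniformly consistent, already for $p=1$.

Multipliers that ignore the data meet a second threshold. For $p=1$, no second order wild bootstrap with data-independent Gaussian multipliers is uniformly consistent unless $v_n\gg n^{1/3}$. No quadratic variance estimator with nonrandom weights is uniformly ratio consistent unless $v_n\gg n^{1/5}$. The counterexamples are finitely dependent and take the values $\pm1$. For $\alpha>1$, the exact threshold of the Zhang–Politis bootstrap with the Gaussian kernel is $n^{\max(4/m,\,1/3)}$. The exponent $1/3$ disappears for time-homogeneous innovations.

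## 1 Introduction

Consider the model
$$X_t=\sum_{j=1}^p a_jX_{t-j}+\epsilon_t,\qquad t\in\mathbb Z,\tag{1}$$
where $\epsilon_t$ is white noise whose higher order structure may change with $t$. Zhang and Politis [1] showed that the Yule–Walker estimator is approximately Gaussian in this model. They estimated its law by the second order wild bootstrap, an adaptation of Shao's method [2].

Their assumption 5 keeps the variance of the linear part of $\sqrt n(\hat a-a)$ away from zero. With i.i.d. innovations this variance is automatically positive. With white noise it is not, so we ask:

*How small can the variance be before the Gaussian approximation, the bootstrap, or inference itself breaks down?*

**Example 1.** We insert signs into the non-stationary example of [1, section 6]. Let $\eta_i$ be i.i.d. uniform on $\{-1,1\}$, let $s_i=\pm1$ be nonrandom, and put
$$X_{2i}=\eta_i,\qquad X_{2i-1}=s_i\eta_i\eta_{i-1}.$$
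This is white noise, so (1) holds with $p=1$ and $a=0$. Moreover
$$n\hat a=\sum_{1\le i\le n/2}(s_i+s_{i+1})\eta_i+O(1).$$
Constant signs give variance of order $n$, alternating signs give bounded variance, and every order in between occurs. The estimator is asymptotically normal whenever the variance diverges.

Now let the signs be constant up to time $n^{1/4}$ and alternate afterwards. The nominal 90% interval of [1] then has coverage tending to 100%. This holds for all bandwidths from $1$ to $o(n)$ simultaneously (theorem 5).

Table 1 summarizes our answer when $\alpha>1$, as in [1].

**Table 1.** Conditions on the lower bound $v_n$ for the variance, with $m>4$ and $\alpha>1$. Sufficiency holds for every fixed $p$. Necessity is proved for $p=1$.

| Task | Condition | Status |
|---|---|---|
| Gaussian approximation | $v_n\gg n^{4/m}$ | necessary and sufficient |
| Estimating the law by the best method | $v_n\gg n^{4/m}$ | necessary and sufficient |
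| Bootstrap of [1], Gaussian kernel, best nonrandom bandwidth | $v_n\gg n^{4/m}\vee n^{1/3}$ | necessary and sufficient |
| The same, time-homogeneous innovations | $v_n\gg n^{4/m}$ | sufficient |
| Any quadratic variance estimator with nonrandom weights | $v_n\gg n^{1/5}$ | necessary |

The later version [3] of [1] keeps the non-degeneracy assumption. The closest results without it concern strong approximation. Bonnerjee, Karmakar and Wu [4] couple non-stationary partial sums with Brownian motion. Their theorem 2.4 gives the scalar case of the positive half of our theorem 1 up to a logarithm. It needs uniform integrability and a lower bound on $\alpha$ that grows linearly with $m$. Their version with estimated variances has error $n^{1/4+\varepsilon}$, so it does not reach variances below $n^{1/2}$. Mies and Steland [5] also avoid eigenvalue conditions, but their error bound for the estimated variance is at least of order $n^{2/3}$. For variance growth under other kinds of dependence, see Williams and Hafouta [6] and Fleming-Vázquez and Wang [7].

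Our main contributions are the lower bounds for quadratic estimators and for arbitrary procedures, and a bootstrap that reaches the exact threshold. Several tools are borrowed:

- Martingale approximation goes back to Gordin [8].
- Blocks of comparable variance are used in [6] and in earlier work of Hafouta.
- Sampling at exit times is familiar from pathwise integration and volatility estimation [9, 10].
- Rounding a preliminary estimator is Le Cam's device.
- Contamination by rare large values is a standard source of lower bounds; see [11] and [4, remark 2.1].

Section 2 sets up the model, and section 3 gives two lemmas. Section 4 locates the threshold of the Gaussian approximation, section 5 treats the bootstrap, and section 6 concludes. All proofs are in the appendix.

## 2 Preliminary

Write $x_n\gg y_n$ if $x_n/y_n\to\infty$, and $\|Z\|_m=(\mathbf E|Z|^m)^{1/m}$. Let $e_t$ be independent random elements and let $\epsilon_t=g_t(\dots,e_{t-1},e_t)$. Let $\mathcal F_t$ be generated by $e_i$, $i\le t$. Following Wu [12], $\epsilon_t(j)$ denotes $\epsilon_t$ with $e_{t-j}$ replaced by an independent copy, and $\delta_j=\sup_t\|\epsilon_t-\epsilon_t(j)\|_m$. The innovations are *time-homogeneous* if the $e_t$ are i.i.d. and $g_t$ does not depend on $t$.

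Fix $p$, $m>4$, and $\alpha>0$ with $\alpha\neq1/2-2/m$. Fix a constant $C_0$, large enough in terms of $\alpha$ to accommodate the examples below. Fix a compact set $\mathcal A$ of causal coefficient vectors that contains a neighbourhood of $0$. Let $\mathcal P$ be the class of processes satisfying the following.

**Assumptions**

1. The $\epsilon_t$ are uncorrelated, with mean $0$ and a common variance $\sigma^2\ge1$.
2. $\|\epsilon_t\|_m\le C_0$ for all $t$, and $\sum_{j\ge k}\delta_j\le C_0(1+k)^{-\alpha}$ for all $k\ge0$.
3. $X_t$ is the causal solution of (1) with $a\in\mathcal A$.

Put $\gamma_j=\mathbf EX_tX_{t-j}$, $\gamma=(\gamma_1,\dots,\gamma_p)^T$ and $\Gamma=(\gamma_{|i-j|})_{i,j=1}^p$. Their sample versions use $\hat\gamma_j=n^{-1}\sum_{t=j+1}^nX_tX_{t-j}$, and $\hat a=\hat\Gamma^{-1}\hat\gamma$. Singular matrices are pseudo-inverted.

Fix a nonzero $p_1\times p$ matrix $B$, and define $Y_t,c_j\in\mathbb R^{p_1}$ by
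$$Y_t=B\Gamma^{-1}\Big(X_tX_{t-i}-\sum_{k=1}^pa_kX_tX_{t-|i-k|}\Big)_{i=1}^p=\sum_{j=0}^pc_jX_tX_{t-j}.\tag{2}$$
Then $\mathbf EY_t=0$. With $S_k=\sum_{t=1}^kY_t$, we have $nB(\hat a-a)=S_n+O_p(1)$ by lemma 3 below. Let $\Sigma_n=\operatorname{Cov}(S_n)$, and let $V_n$ be its largest diagonal entry. Define
$$G_n(x)=\operatorname{Prob}\big(n|B(\hat a-a)|_\infty\le x\big),\qquad H_n(x)=\operatorname{Prob}\big(|N(0,\Sigma_n)|_\infty\le x\big).$$
Up to scaling, $H_n$ is the approximation in [1, corollary 1], whose conditions imply $V_n\ge cn$.

Given a sequence $1\le v_n\le n/4$, let $\mathcal P_n$ consist of the members of $\mathcal P$ with $V_n\ge v_n$. An estimator $\hat G_n$ based on $X_1,\dots,X_n$ is called **consistent** if $\sup_x|\hat G_n(x)-G_n(x)|\to_p0$ along every sequence of processes from $\mathcal P_n$. Finally, put
$$q=m/2,\qquad r_n=n^{\max(2/m,\;1/2-\alpha)}.$$

## 3 A consequence of assumption 2 and a family of white noises

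The usual moment bounds under assumption 2 have order $\sqrt n$. We need bounds in terms of the true variance.

**Lemma 1.** For each process in $\mathcal P$ there are $\mathcal F_t$-martingale differences $D_t$ with $\|D_t\|_q\le C$ such that $M_k=\sum_{t=1}^kD_t$ satisfies
$$\Big\|\max_{k\le n}|S_k-M_k|\Big\|_q\le Cr_n,\qquad \Big\|\max_{k\le n}|M_k|\Big\|_q\le C(\sqrt{V_n}+r_n).\tag{3}$$
Consider any sequence in $\mathcal P$ and nonrandom $\bar V=\bar V_n\ge V_n$ with $\bar V\gg r_n^2$. Then
$$\mathbf E\Big|\sum_{t=1}^nD_tD_t^T-\Sigma_n\Big|=o(\bar V).\tag{4}$$
Further, let $\mathcal I_n$ be a family of intervals in $[1,n]$ such that $|I|=o(n)$ and $\sum_{t\in I}\mathbf E|D_t|^2=o(\bar V)$ uniformly in $I\in\mathcal I_n$. Then
$$\Big\|\max_{I\in\mathcal I_n}\Big|\sum_{t\in I}D_t\Big|\Big\|_2=o(\bar V^{1/2}).\tag{5}$$

**Example 2 (arc processes).** Partition $\mathbb Z$ into pairs $(s,s')$ with $s<s'\le s+6$, called *arcs*. Let $O_t$ be the set of arcs with $s\le t<s'$. Assume that the sets $O_t$ are nonempty and distinct. For i.i.d. uniform signs $e_s$ and nonrandom signs $x_t$, put
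$$X_t=x_t\prod_{(s,s')\in O_t}e_s.$$
Distinct products of signs are orthonormal, so this process belongs to $\mathcal P$ with $a=0$.

Take $p=1$ and $B=1$, so that $Y_t=X_tX_{t-1}$. At both ends of the arc $(s,s')$ we have $Y_t=\pm e_s$. Call the arc *positive* if $Y_{s'}=Y_s$ and *negative* otherwise. Every such pattern can be produced by choosing the $x_t$. Clearly
$$V_n=4\,\#\{\text{positive arcs inside }[1,n]\}+\#\{\text{arcs with exactly one end in }[1,n]\},\tag{6}$$
and the last term is at most 12. Example 1 is the *chain process*, whose arcs are $(2i-1,2i+2)$.

For a nonrandom symmetric matrix $C_n$, consider the quadratic estimator
$$Q_n=\sum_{s,t=2}^nC_n(s,t)\,X_sX_{s-1}\,X_tX_{t-1}.\tag{7}$$
For an arc $A=(s,s')$, let $z_A$ be the restriction of $\mathbf 1_s\pm\mathbf 1_{s'}$ to $[2,n]$, with the sign of the arc.

**Lemma 2.** Along a sequence of arc processes with $V_n\ge1$, we have $Q_n/V_n\to_p1$ if and only if
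$$\sum_Az_A^TC_nz_A=V_n+o(V_n)\quad\text{and}\quad\sum_{A\ne A'}(z_A^TC_nz_{A'})^2=o(V_n^2).\tag{8}$$

## 4 Gaussian approximation and its limits

**Theorem 1.**

1. If $v_n\gg r_n^2$, then $\sup_{\mathcal P_n}\sup_x|G_n(x)-H_n(x)|\to0$.
2. Let $p=1$ and $B=1$. If $v_n/r_n^2$ does not tend to infinity, then this conclusion fails and no estimator of $G_n$ is consistent.

When $\alpha>1/2-2/m$, the scale $r_n/n$ also limits the length of valid intervals. This is so even at processes for which $\hat a-a=O(1/n)$.

**Theorem 2.** Let $p=1$. Suppose that intervals $I_n$ satisfy $\liminf_n\inf_{\mathcal P}\operatorname{Prob}(a\in I_n)\ge1-\beta$. Then for every $\delta>0$, uniformly over arc processes,
$$\operatorname{Prob}\big(\text{length}(I_n)\ge(\delta/n)^{1-2/m}\big)\ge1-2\beta-2\delta-o(1).$$

## 5 Bootstrap confidence intervals

Given centred, conditionally Gaussian multipliers $w_t$, the second order wild bootstrap sets
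$$\hat\gamma_j^*=\hat\gamma_j+\frac1n\sum_{t=j+1}^nw_t(X_tX_{t-j}-\hat\gamma_j),\qquad\hat a^*=\hat\Gamma^{*-1}\hat\gamma^*.\tag{9}$$
It estimates $G_n$ by the conditional law of $n|B(\hat a^*-\hat a)|_\infty$. If $C^*_{1-\beta}$ is the $1-\beta$ quantile of this law, the confidence region is the cube with centre $B\hat a$ and radius $C^*_{1-\beta}/n$. We ignore Monte Carlo error.

In [1] the multipliers are independent of the data and $\mathbf Ew_sw_t=K((s-t)/k_n)$. We call this the *kernel bootstrap* and keep their conditions on $K$.

**Additional assumption**

4. $K\ge0$ is even, integrable, continuously differentiable and decreasing on $[0,\infty)$, with $K(0)=1$. Its Fourier transform is nonnegative and integrable.

**Theorem 3.** Suppose $\alpha>1$ and assumption 4, and let $1\le k_n=o(n)$ be nonrandom. The kernel bootstrap is consistent if
$$\text{(a) } v_n\gg n^{4/m},\qquad\text{(b) } v_n\gg k_n,\qquad\text{(c) } v_n\gg n\big(1-K(1/k_n)\big).$$
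For $p=1$ and $B=1$, all three conditions are necessary. On the time-homogeneous members of $\mathcal P_n$, conditions (a) and (c) suffice.

**Remark 1.** For $v_n\asymp n$, theorem 3 needs only $m>4$, $k_n\to\infty$ and $k_n=o(n)$, whereas [1] assumes $m\ge8$ and $k_n=o(\sqrt n)$. For $K(x)=e^{-x^2/2}$, conditions (b) and (c) are compatible exactly when $v_n\gg n^{1/3}$, and then $k_n=n^{1/3}$ works. In the time-homogeneous case, $k_n=n/\log n$ works under (a) alone.

The next theorem shows that redesigning the weights cannot remove the obstruction.

**Theorem 4.** Let $p=1$ and $B=1$. Suppose that $Q_n$ in (7) satisfies $Q_n/V_n\to_p1$ along every sequence of arc processes with $V_n\ge v_n$. Then

1. $v_n\gg n^{1/5}$;
2. $v_n\gg n^{1/3}$ if the matrices $C_n$ are positive semi-definite.

On arc processes, each condition is also sufficient for an estimator of the corresponding kind to exist.

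Part 1 covers indefinite weights, such as the flat-top kernels of [13].

**Corollary 1.** Let $p=1$ and $B=1$. Let the $w_t$ be centred jointly Gaussian and independent of the data, with any covariance matrix. If (9) is consistent, then $v_n\gg r_n^2\vee n^{1/3}$.

The simulations in [1] select $k_n$ by the rule of Politis and White [14]. Choosing the bandwidth from the data does not help either.

**Theorem 5.** Suppose assumption 4, $p=1$ and $B=1$. Let $\ell_n\to\infty$ with $\ell_n=o(n^{1/3})$. Consider chain processes with $V_n\asymp\ell_n$ in which every positive arc meeting $[1,n]$ lies in $[1,\ell_n]$. Then $n\hat a/\sqrt{V_n}\to_dN(0,1)$.

However, for every nonrandom $\bar k_n=o(n)$ and every level $1-\beta>\operatorname{Prob}(|N(0,1)|\le1)\approx0.683$,
$$\operatorname{Prob}\big(\text{the kernel bootstrap interval covers }a\text{ for all bandwidths }k\in[1,\bar k_n]\big)\to1.$$

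**Remark 2.** A single process exhibits this failure. Fix $0<\theta<1/3$, take $t_1$ large, and put $t_{j+1}=\lfloor t_j^{1/\theta}\rfloor$. Make exactly the arcs inside $\bigcup_j[t_j,2t_j]$ positive. By (6), $V_n\ge(n/2)^\theta$ for all large $n$. Theorem 5 applies along $n=t_{j+1}-1$.

The multipliers must vary quickly where variance accumulates, and slowly where the products cancel. The following algorithm lets the data decide where each is needed.

**Algorithm 1: exit time wild bootstrap**

**Input:** $X_1,\dots,X_n$, the matrix $B$, a level $1-\beta$ and a height $h>0$.

1. Compute the $c_j$ of (2) with $(\hat\Gamma,\hat a)$ in place of $(\Gamma,a)$. Round their entries to the nearest multiples of $n^{-1/2}$, obtaining $\tilde c_j$.
2. Put $Z_t=\sum_{j=0}^{p\wedge(t-1)}\tilde c_jX_tX_{t-j}$ and $\bar Z=n^{-1}\sum_{t=1}^nZ_t$. Round the entries of $\bar Z$ to the nearest multiples of $h/n$, obtaining $\tilde d$.
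3. Put $\tau_0=0$. Let $\tau_l$ be the first $k\in(\tau_{l-1},n]$ with $\big|\sum_{t=\tau_{l-1}+1}^k(Z_t-\tilde d)\big|_\infty>h$, or $n$ if there is none. Stop when $\tau_l=n$.
4. Draw i.i.d. $N(0,1)$ variables $\xi_l$, and put $w_t=\xi_l$ for $\tau_{l-1}<t\le\tau_l$.
5. Compute $C^*_{1-\beta}$ and the confidence region from (9).

**Theorem 6.** For any $p$ and $B$, the following hold.

1. If $h$ is nonrandom and $r_n\ll h\ll\sqrt{v_n}$, then algorithm 1 is consistent. Such an $h$ exists whenever $v_n\gg r_n^2$.
2. Put $\hat R=\max_k|\sum_{t\le k}(Z_t-\bar Z)|_\infty$. Let $h$ be the smallest integer power of 2 that is at least $(1+\hat R)/\log n$. This choice uses no knowledge of $m$, $\alpha$ or $v_n$, and it is consistent if $v_n\gg r_n^2\log^2n$.
3. Let $r_n\ll h\ll\lambda_n$ be nonrandom, and enlarge the radius to $(C^*_{1-\beta}+\lambda_n)/n$. Uniformly over all of $\mathcal P$, the coverage is at least $1-\beta-o(1)$ and the radius is $O_p((\sqrt{V_n}+\lambda_n)/n)$.

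Part 3 needs no lower bound on the variance. When $p=1$ and $\alpha>1/2-2/m$, theorem 2 shows that its extra length is optimal up to the factor $\lambda_n/r_n$, which may diverge arbitrarily slowly.

## 6 Conclusion

The variance condition of [1] can be lowered from order $n$ to any order above $r_n^2$, and in general no further. For $\alpha>1$ and $m\le12$, the kernel bootstrap reaches this limit. For $\alpha>1$ and $m>12$, non-stationarity stops it at $n^{1/3}$, while exit time multipliers still reach the limit.

We have not determined the exact threshold of the kernel bootstrap for $\alpha\le1$. The exponent $1/5$ is shown to be attainable only on arc processes.

## A Preliminary

Limits are taken along arbitrary sequences in $\mathcal P$, and constants are uniform over $\mathcal P$. The symbols $O_p$ and $o_p$ refer to the joint law of the data and the multipliers.

We use four published results. In the first three, the $\xi_i$ are square integrable martingale differences.

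- **(T1)** [15] For $s\ge2$, $\|\max_k|\sum_{i\le k}\xi_i|\|_s\le C_s(\sum\|\xi_i\|_s^2)^{1/2}$. Also $\mathbf E|\sum\xi_i|\le C\,\mathbf E(\sum\xi_i^2)^{1/2}$.
- **(T2)** [16, theorem 2.1] For $x,y>0$,
$$\operatorname{Prob}\Big(\Big|\sum\xi_i\Big|\ge x,\ \sum[\xi_i^2+\mathbf E(\xi_i^2|\mathcal F_{i-1})]\le y\Big)\le2e^{-x^2/(2y)}.$$
- **(T3)** [17] If an array satisfies $\|\max_i|\xi_i|\|_2\to0$ and $\sum\xi_i^2\to_p1$, then $\sum\xi_i\to_dN(0,1)$.
- **(T4)** [18, Bonami's lemma] A polynomial $F$ of degree at most 2 in independent uniform signs satisfies $\mathbf EF^4\le81(\mathbf EF^2)^2$.

By compactness of $\mathcal A$, we have $X_t=\sum_l\psi_l\epsilon_{t-l}$ with uniformly geometrically decaying $\psi_l$. The spectral density is bounded below, so $\Gamma^{-1}$ is bounded.

Let $\zeta_t$ be a linear combination, with bounded coefficients, of the variables $X_tX_{t-j}-\gamma_j$, $0\le j\le p$. Put $d_j=\sup_t\|\zeta_t-\zeta_t(j)\|_q$. Since $\|X_t-X_t(j)\|_m\le\sum_{l\le j}|\psi_l|\delta_{j-l}$, Hölder's inequality gives
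$$\Theta_k:=\sum_{j\ge k}d_j\le C(1+k)^{-\alpha}.$$

Let $P_i=\mathbf E(\cdot|\mathcal F_i)-\mathbf E(\cdot|\mathcal F_{i-1})$. Then $\zeta_t=\sum_{j\ge0}P_{t-j}\zeta_t$ and $\|P_{t-j}\zeta_t\|_q\le d_j$. Applying (T1) for each $j$ gives, for nonrandom $x_t$,
$$\Big\|\max_{k\le n}\Big|\sum_{t=1}^kx_t\zeta_t\Big|\Big\|_q\le C\Big(\sum_{t=1}^nx_t^2\Big)^{1/2}.\tag{10}$$

**Lemma 3.** We have $nB(\hat a-a)=S_n+O_p(1)$. For the kernel bootstrap and for algorithm 1,
$$nB(\hat a^*-\hat a)=\sum_{t=1}^nw_t(Y_t-S_n/n)+O_p(\log^2n).\tag{11}$$

*Proof of lemma 3.* By (10), $\hat\gamma_j-\gamma_j=O_p(n^{-1/2})$. The same order holds for $\hat\Gamma^{-1}-\Gamma^{-1}$, $\hat\gamma-\hat\Gamma a$ and $\hat a-a$. The first claim follows from $\hat a-a=\hat\Gamma^{-1}(\hat\gamma-\hat\Gamma a)$ and
$$B\Gamma^{-1}(\hat\gamma-\hat\Gamma a)=\sum_jc_j\hat\gamma_j=S_n/n+O_p(1/n).\tag{12}$$

Next we show that $\hat\gamma^*_j-\hat\gamma_j=O_p(n^{-1/2}\log n)$. Replacing $\hat\gamma_j$ by $\gamma_j$ inside the sum in (9) costs $O_p(n^{-1/2})$. For the kernel bootstrap, apply (10) conditionally on $w$. For algorithm 1, split each block into $O(\log n)$ dyadic intervals. By Cauchy–Schwarz, the sum of the squared block sums of $\zeta_t=X_tX_{t-j}-\gamma_j$ is at most $C\log n$ times the corresponding sum over all dyadic intervals. By (10), this bound has expectation $O(n\log^2n)$.

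With probability tending to one,
$$\hat a^*-\hat a=\hat\Gamma^{*-1}\big[(\hat\gamma^*-\hat\gamma)-(\hat\Gamma^*-\hat\Gamma)\hat a\big].$$
Hence $nB(\hat a^*-\hat a)=n\sum_jc_j(\hat\gamma_j^*-\hat\gamma_j)+O_p(\log^2n)$. Now insert (9) and (12). ∎

## B Proofs of lemmas in section 3

*Proof of lemma 1.* Put $D_i=\sum_{t\ge i}P_iY_t$, so that $\|D_i\|_q\le C$. By linearity and polarization, we may replace $Y_t$ by a scalar $x^TY_t$ with $|x|_1\le2$. For an interval $I$, let $S_I$, $M_I$ and $\mu(I)$ be the sums of $Y_t$, $D_t$ and $\mathbf ED_t^2$ over $I$. Put $T_I=\mathbf E(S_I\mid e_i,\,i\in I)$. The $T_I$ of disjoint intervals are independent.

*Step 1: one interval.* Let $I=(u,u+L]$ and $\rho(L)^2=\sum_{j=1}^{\lceil L\rceil}j^{-2\alpha}$. We have
$$S_I-M_I=\sum_{i\le u}P_iS_I-\sum_{i\in I}\sum_{t>u+L}P_iY_t.$$
Also, $S_I-T_I$ is the sum of the martingale differences obtained by revealing $e_u,e_{u-1},\dots$ in turn. In both expansions, the term belonging to $e_{u+1-j}$ has $L^q$ norm at most $\Theta_j-\Theta_{j+L}$, for $j\ge1$. The term belonging to $i\in I$ has norm at most $\Theta_{u+L+1-i}$. Since $\sum_{j>L}(\Theta_j-\Theta_{j+L})^2\le L\Theta_L^2$, (T1) gives
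$$\|S_I-M_I\|_q+\|S_I-T_I\|_q\le C\rho(L).\tag{13}$$

Put $J=\lceil\log_2n\rceil$ and $\rho_j=\rho(n2^{-j})$. We have $\rho(L)\le CL^{1/2-\alpha}$ if $\alpha<1/2$, and $\rho(L)\le CL^{1/(2q)}$ otherwise. As $1/2-\alpha\ne1/q$, summing a geometric series gives
$$\sum_{j=0}^J2^{j/q}\rho_j\le Cr_n.\tag{14}$$

*Step 2: partitions.* Take any $\bar V\ge V_n\vee r_n^2$. By (13), $\mu([1,n])\le C\bar V$. Let $\Pi_j$ be the partition of $[1,n]$ into the maximal intervals on which both
$$\lceil2^jt/n\rceil\quad\text{and}\quad\lfloor2^j\mu([1,t])/\bar V\rfloor$$
are constant. These partitions are nested, each cell has at most three children, and $\Pi_J$ consists of single points. Moreover $\Pi_j$ has at most $C2^j$ cells, each with $|I|\le\lceil n2^{-j}\rceil$ and $\mu(I)\le\bar V2^{-j}+C$.

Every $[1,k]$ is a disjoint union of boundedly many cells from each level. By (13), the maximum of $|S_I-M_I|$ over $\Pi_j$ has $L^q$ norm at most $C2^{j/q}\rho_j$. So (14) proves the first half of (3).

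*Step 3: a recursion.* Put $F_j=(\sum_{I\in\Pi_j}\mathbf E|T_I|^q)^{1/q}$ and $\sigma_j=(\bar V2^{-j})^{1/2}+\rho_j$. Let $I\in\Pi_j$ have children $I_i$, and put $b^q=\sum_i\mathbf E|T_{I_i}|^q$. By (13),
$$\|T_{I_i}\|_2\le C\sigma_j,\qquad\Big\|T_I-\sum_iT_{I_i}\Big\|_q\le C\rho_j.$$
For at most three nonnegative numbers, $(\sum x_i)^q\le\sum x_i^q+C\sum_{i\ne i'}x_i^{q-1}x_{i'}$. By independence,
$$\mathbf E\Big|\sum_iT_{I_i}\Big|^q\le b^q+Cb^{q-1}\sigma_j\le(b+C\sigma_j)^q.$$
Minkowski's inequality now gives $F_j\le F_{j+1}+C2^{j/q}\sigma_j$. Note that the coefficient of $F_{j+1}$ is exactly one. Also $F_J\le Cn^{1/q}$.

Let $W_j$ be the largest absolute value of an initial partial sum of the $D_t$ within a cell of $\Pi_j$. Summing the recursion, and using (13), (14) and Doob's inequality in each cell, we get
$$F_j+\|W_j\|_q\le C\big(\bar V^{1/2}2^{-j(1/2-1/q)}+r_n\big).\tag{15}$$
Taking $j=0$ and $\bar V=V_n\vee r_n^2$ completes (3).

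For fixed $j$ and large $n$, each $I\in\mathcal I_n$ meets at most three cells of $\Pi_j$, so $|M_I|\le6W_j$. Letting $n\to\infty$ and then $j\to\infty$ proves (5).

*Step 4: the sum of squares.* For predictable $U_t$, (T1) and Cauchy–Schwarz give
$$\mathbf E\Big|\sum_tU_tD_t\Big|\le C\bar V^{1/2}\big\|\max_t|U_t|\big\|_2.\tag{16}$$
Expanding the squares therefore yields
$$\mathbf E\Big|\sum_{I\in\Pi_j}M_I^2-\sum_tD_t^2\Big|\le C\bar V^{1/2}\|W_j\|_2.$$
For fixed $j$, (13) gives $\sum_{I\in\Pi_j}\mathbf E|M_I^2-T_I^2|=o(\bar V)$. Truncating the independent $T_I$ at $\eta\bar V^{1/2}$ gives
$$\bar V^{-1}\,\mathbf E\Big|\sum_{I\in\Pi_j}(T_I^2-\mathbf ET_I^2)\Big|\le C\eta+2\eta^{2-q}(F_j/\bar V^{1/2})^q$$
for large $n$. Let $n\to\infty$, then $j\to\infty$, then $\eta\to0$, using (15). We obtain $\mathbf E|\sum D_t^2-\mu([1,n])|=o(\bar V)$. By (13), $\mu([1,n])=\mathbf ES_n^2+o(\bar V)$, which proves (4). ∎

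*Proof of lemma 2.* The vector $(Y_t)_{t=2}^n$ is a sum of the $z_A$ with independent uniform signs. Hence
$$\mathbf E(Q_n-V_n)^2=\Big(\sum_Az_A^TC_nz_A-V_n\Big)^2+2\sum_{A\ne A'}(z_A^TC_nz_{A'})^2.$$
By (T4) and the Paley–Zygmund inequality, $F=Q_n/V_n-1$ satisfies $\operatorname{Prob}(F^2\ge\mathbf EF^2/2)\ge1/324$. So $F\to_p0$ if and only if $\mathbf EF^2\to0$. ∎

## C Proofs of theorems in section 4

*Proof of theorem 1.* For part 1, pass to a subsequence along which $\Sigma_n/V_n\to\Sigma$. The largest diagonal entry of $\Sigma$ is 1, so $|N(0,\Sigma)|_\infty$ has a continuous law.

We have $\|\max_t|D_t|\|_2\le Cn^{1/q}=o(\sqrt{V_n})$. Apply (4) and (T3) in each direction of positive limiting variance, and Chebyshev's inequality in the others. This gives $M_n/\sqrt{V_n}\to_dN(0,\Sigma)$. By (3) and lemma 3, $nB(\hat a-a)/\sqrt{V_n}$ has the same limit. Pólya's theorem finishes part 1.

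For part 2, work along a subsequence with $v_n=O(r_n^2)$. Since $r_n^2=o(n)$, there are chain processes $X^0$ whose variances satisfy $V_n^0\ge4v_n$ and $V_n^0/r_n^2\to s^2\in(0,\infty)$. Under $X^0$, $n\hat a/r_n\to_dN(0,s^2)$. We construct white noises $X\in\mathcal P$ with two properties:

(i) On an event $E$ that is independent of $X^0$ and has probability at least $1/2$, $X_t=X_t^0$ for $0\le t\le n$.

(ii) Under $X$, $n\hat a/r_n\to_dN(0,s^2)+\Xi$. Here $\Xi$ is independent of the normal term, symmetric, non-degenerate, and has an atom at $0$.

*Case $r_n=n^{2/m}$.* Take independent Bernoulli$(1/n)$ variables $\xi_i$ and independent uniform signs $\eta_t$. Adjoin $\xi_i$ to $e_{2i}$ and $\eta_t$ to $e_t$. Put
$$X_t=X_t^0+n^{1/m}\xi_{\lfloor t/2\rfloor}\eta_t.$$
This is finitely dependent white noise with $\|X_t\|_m\le2$. The event $E$ that the added term vanishes on $[0,n]$ has probability tending to $e^{-1/2}$. Also $\hat\gamma_0\to_p1$ and
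$$\sum_{t=2}^nX_tX_{t-1}=\sum_{t=2}^nX^0_tX^0_{t-1}+r_n\sum_{1\le i<n/2}\xi_i\eta_{2i}\eta_{2i+1}+O_p(n^{1/m}).$$
So (ii) holds with a compound Poisson $\Xi$.

*Case $r_n=n^{1/2-\alpha}$.* Let $\varphi(x)=\operatorname{sign}(x)\min\{(|x|-1)_+,1\}$. With $\eta_i$ as above, put
$$\vartheta=\frac{r_n}n\,\varphi\Big(n^{-1/2}\sum_{i=1-n}^0\eta_i\Big),\qquad X_t=X_t^0\cos\vartheta+X^0_{t-1}\sin\vartheta\quad(1\le t\le n).$$
For other $t$, put $X_t=X_t^0$. Since $\vartheta$ is symmetric, $X$ is white noise with variance 1. Resampling one $\eta_i$ changes $X_t$ by at most $4n^{-1-\alpha}$, and only at lags below $2n$. Thus assumption 2 holds.

The event $E=\{\vartheta=0\}$ has limiting probability above $0.68$. Moreover $\hat\gamma_0\to1$ and
$$\sum_{t=2}^nX_tX_{t-1}=\sum_{t=2}^nX^0_tX^0_{t-1}+\sin\vartheta\cos\vartheta\sum_{t=2}^n(1+X_t^0X^0_{t-2})+O(1).$$
The last sum is $n+O_p(\sqrt n)$. So (ii) holds with $\Xi=\varphi(N(0,1))$.

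In both cases $\gamma_0\to1$, so (i) gives $V_n\ge V_n^0/(2\gamma_0^2)\ge v_n$ for large $n$. Thus $X\in\mathcal P_n$. The limit in (ii) is symmetric. It is not normal, since otherwise $\Xi$ would have a Gaussian characteristic function. So its absolute value is not half-normal, and the Gaussian approximation fails.

Finally, $\operatorname{Prob}(|N(0,s^2)+\Xi|\le1)<\operatorname{Prob}(|N(0,s^2)|\le1)$. A consistent $\hat G_n(r_n)$ would converge to the right side under $X^0$ and to the left side under $X$. This contradicts (i). ∎

*Proof of theorem 2.* Let $X^0$ be an arc process. Put $a=(\delta/n)^{1-2/m}$, with $n$ so large that $a\le1/8$. Put $c=(1-a)/(1-3a)$ and $\pi_l=\delta2^{-l}/n$.

For $t\in\mathbb Z$ and $l\ge1$, take independent symmetric $\xi_{t,l}\in\{0,\pm\pi_l^{-1/2}\}$ that are nonzero with probability $\pi_l$. Adjoin them to $e_t$, and define
$$X_t=X_t^0+\sum_{l\ge1}(ca^l)^{1/2}(\xi_{t,l}+\xi_{t-l,l}).$$
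Then $\gamma_0=1+2ca/(1-a)=c$ and $\gamma_l=ca^l$. So $X_t-aX_{t-1}$ is white noise with variance $c(1-a^2)\ge1$. Further,
$$\|(ca^l)^{1/2}\xi_{t,l}\|_m\le c^{1/2}a^{(l-1)/2}2^{l/2}\le C2^{-l},$$
so $X\in\mathcal P$ with coefficient $a$.

The two samples differ with probability at most $2n\sum_l\pi_l=2\delta$. Hence, under $X^0$, the interval $I_n$ contains both $0$ and $a$ with probability at least $1-2\beta-2\delta-o(1)$. ∎

## D Proofs of theorems in section 5

Suppose $v_n\gg r_n^2$. The subsequence argument for theorem 1 gives the following criterion. A bootstrap is consistent if, up to an error $o_p(\sqrt{V_n})$, the vector $nB(\hat a^*-\hat a)$ is conditionally centred Gaussian with covariance $\Sigma_n+o_p(V_n)$.

For an arc process with $p=1$, we have $\hat\gamma_0^*=\hat\gamma_0=1$. So $n(\hat a^*-\hat a)$ is exactly conditionally $N(0,\hat V)$, where for data-independent multipliers
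$$\hat V=\sum_{s,t=2}^n\mathbf E(w_sw_t)(Y_s-\hat\gamma_1)(Y_t-\hat\gamma_1).\tag{17}$$

*Proof of theorem 3. Sufficiency.* Here $r_n=n^{2/m}$. Since $\mathbf E(\sum w_t)^2\le Cnk_n=o(n^2)$, the centring in (11) is $o_p(\sqrt{V_n})$.

Reduce to scalar $Y_t$ as before. The difference $\sum w_tY_t-\sum w_iD_i$ is the sum of the orthogonal terms
$$\sum_{t=1}^nw_tP_iY_t\quad(i\le0),\qquad\sum_{t=i}^n(w_t-w_i)P_iY_t-w_i\sum_{t>n}P_iY_t\quad(1\le i\le n).$$
We have $\|w_t-w_i\|_2\le(t-i)\{2(1-K(1/k_n))\}^{1/2}$. Since $\alpha>1$, both $\sum_jjd_j$ and $\sum_j\Theta_j^2$ are bounded. So the second moment of the difference is at most $C+Cn(1-K(1/k_n))$, which is $o(V_n)$ by (a) and (c).

The conditional variance of $\sum w_tD_t$ is $\sum D_t^2+2\sum U_tD_t$, where
$$U_t=\sum_{1\le s<t}K\Big(\frac{t-s}{k_n}\Big)D_s=\int_0^\infty(-K'(x))\sum_{1\le s<t,\ t-s\le xk_n}D_s\,dx.$$
Fix $\Lambda$. By (b), intervals of length at most $\Lambda k_n$ satisfy the hypothesis of (5) with $\bar V=V_n$. In the time-homogeneous case they do so without (b), because then $\mathbf ED_t^2\le CV_n/n$.

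Split the integral at $\Lambda$. By (5) and (3),
$$\big\|\max_t|U_t|\big\|_2\le\big(o(1)+CK(\Lambda)\big)\sqrt{V_n}.$$
Since $K(\Lambda)\to0$, (16) and (4) verify the criterion.

*Necessity.* Condition (a) follows from theorem 1. Take the chain process with $N=\lceil v_n/4\rceil$ consecutive positive arcs inside $[2,n]$ and all other arcs negative. Consistency forces $\hat V/V_n\to_p1$. The centring in (17) is negligible as above, so (8) holds with $C_n(s,t)=K((s-t)/k_n)$.

The first sum in (8) equals $4N+(n-4N)(1-K(3/k_n))+O(1)$. As $K$ is decreasing, this gives (c). The second sum is at least $\sum_{1\le i\ne j\le N}K(2(i-j)/k_n)^2$. This is of order $N^2$ along any subsequence on which $k_n/N$ is bounded away from zero, which gives (b). ∎

*Proof of theorem 4.* Suppose that along a subsequence $v_n\le N$ for integers $N$, where $N\asymp n^{1/5}$ in part 1 and $N\asymp n^{1/3}$ in part 2.

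On the odd integers use the arcs $(4i-1,4i+5)$. Make $N$ of those inside $[2,n]$ positive and the rest negative. These arcs form a stretched chain. They make every $O_t$ nonempty, and they separate $O_t$ from $O_{t'}$ when $t'\ge t+2$. Consecutive sets $O_t$ always differ. So the even integers may be matched by *any* arcs of length at most 6, with any signs.

We use at most $5N$ positive even arcs. Then $v_n\le V_n\asymp N$. Since (8) holds along every sequence, it holds uniformly over these choices.

Label the even point $2i$ by $i$, and put $f(i,j)=C_n(2i,2j)$ for $1\le i,j\le n'=\lfloor n/2\rfloor$. We derive three facts, uniformly over intervals $W$ for which the entries are defined.

First, consider the two *neighbour matchings*, which pair $i$ with $i+1$ for all even $i$ or for all odd $i$. Turning the arc $\{i,i+1\}$ from negative to positive adds $4f(i,i+1)$ to the first sum in (8), and adds 4 to $V_n$. Using both matchings,
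$$\sum_{i\in W}f(i,i+1)=N+o(N)\qquad\text{if }|W|=N.\tag{18}$$

Second, give independent random signs to the even arcs meeting $W$. For two such arcs, the mean of $(z_A^TC_nz_{A'})^2$ is the sum of the squared entries of $C_n$ on $A\times A'$. Any $i\ne j$ lie in different arcs of at least one neighbour matching. Hence
$$\sum_{i\ne j\in W}f(i,j)^2=o(N^2)\qquad\text{if }|W|\le4N.\tag{19}$$

Third, cut the labels into groups of four with a uniform random offset. Match each group uniformly at random, and make all even arcs negative. Two given disjoint pairs $\{i,i+1\}$ and $\{j,j+1\}$ are both arcs with probability at least $\frac12\cdot\frac19$. Put
$$\partial f(i,j)=f(i,j)-f(i+1,j)-f(i,j+1)+f(i+1,j+1).$$
Averaging (8) over the matching gives
$$\sum_{i+2\le j<n'}\partial f(i,j)^2=o(N^2).\tag{20}$$

*Part 1.* There are at least $cn/N$ disjoint intervals of $3N+1$ labels. For one of them, $W$, the part of (20) with $i,j\in W$ is $o(N^3/n)$. Let $i$ run over the first $N$ labels of $W$, $u$ over the next $N$, and $j$ over the last $N$. Telescoping gives
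$$f(u,u+1)=f(i,u+1)+f(u,j)-f(i,j)-\sum_{i'=i}^{u-1}\sum_{j'=u+1}^{j-1}\partial f(i',j').$$
By Cauchy–Schwarz, the double sum is $o((N^5/n)^{1/2})=o(1)$. Average over $i,u,j$. The other three terms on the right become $o(1)$ by (19), while the left side tends to 1 by (18). This is a contradiction.

*Part 2.* Write $f(i,j)=\langle y_i,y_j\rangle$ for Euclidean vectors $y_i$. All terms of the first sum in (8) are now nonnegative. The two neighbour matchings with negative arcs therefore give $\sum_{i<n'}|y_i-y_{i+1}|^2\le CN$.

On some interval $W$ of $N$ labels, this sum is at most $CN^2/n\le C/N$. Thus
$$|y_i-y_j|^2\le C|i-j|/N\qquad\text{for }i,j\in W'=W\cup(W+1).$$
By (18), some $i_0\in W'$ has $|y_{i_0}|^2\ge1/2$. At least $cN$ labels $i\in W'$ then satisfy $|y_i-y_{i_0}|\le|y_{i_0}|/4$. Any two of them have $f(i,j)\ge\frac7{16}|y_{i_0}|^2\ge\frac7{32}$. This contradicts (19).

*Sufficiency.* Take $C_n(s,t)=L((s-t)/k)$, where $L$ is an even Schwartz function with $L(0)=1$. The first sum in (8) is
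$$V_n+O\Big(1+n\max_{1\le l\le6}|1-L(l/k)|\Big).$$
There are $O(V_n)$ arcs that are positive or cut by the boundary, and pairs involving them contribute $O(V_nk)$ to the second sum. Two uncut negative arcs at distance $d$ give a second difference of size $O(k^{-2}(1+d/k)^{-1})$. Such pairs contribute $O(nk^{-3})$ in total.

So (8) holds for $L(x)=e^{-x^2/2}$ and $k=n^{1/3}$ if $v_n\gg n^{1/3}$. It holds for $L$ equal to 1 near 0 and $k=n^{1/5}$ if $v_n\gg n^{1/5}$. ∎

*Proof of corollary 1.* Theorem 1 gives $v_n\gg r_n^2$ and $\sup_x|G_n-H_n|\to0$. Hence $\hat V/V_n\to_p1$ on arc processes. As $\hat\gamma_1$ is linear in $(Y_t)_{t=2}^n$, (17) is a positive semi-definite form of type (7). Apply theorem 4. ∎

*Proof of theorem 5.* Write $\ell=\ell_n$, $S'_l=\sum_{t=2}^lY_t$ and $S=S_n'=n\hat a$. Up to a bounded term, $S$ is twice a sum of independent signs, one for each positive arc. This gives asymptotic normality. Also $\max_l|S'_l|=O_p(\sqrt\ell)$, and $|S'_l-S|\le C$ for $l\ge\ell$.

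Let $\hat V(k)$ be (17) with bandwidth $k$. Choose $\Lambda\to\infty$ with $\Lambda^2\ell^3=o(n)$.

*Bandwidths $\Lambda\ell\le k\le\bar k_n$.* Taking the conditional covariance with $w_1$ and using Cauchy–Schwarz gives
$$\hat V(k)^{1/2}\ge\Big|\sum_{t=2}^nK\Big(\frac{t-1}k\Big)(Y_t-\hat\gamma_1)\Big|\ge\Big|\int_0^\infty(-K'(x))S'_{(\lfloor xk\rfloor+1)\wedge n}\,dx\Big|-C|S|\frac{\bar k_n}n.$$
The range $x<1/\Lambda$ has weight $1-K(1/\Lambda)\to0$. On the remaining range, the partial sum is within $C$ of $S$. Hence $\hat V(k)^{1/2}\ge|S|-o_p(\sqrt\ell)$, uniformly in these $k$.

*Bandwidths $1\le k\le\Lambda\ell$.* Put
$$\Psi(\omega)=\sum_{t=2}^n(Y_t-\hat\gamma_1)e^{\mathrm it\omega},\qquad A_\nu(\Psi)=\nu^{-1}\int_\nu^{2\nu}|\Psi(\omega)|^2d\omega.$$
By assumption 4, $\hat V(k)=\int_{\mathbb R} k\phi(k\omega)|\Psi(\omega)|^2d\omega$ for a continuous $\phi\ge0$ with $\phi(0)>0$. So $\hat V(k)\ge cA_\nu(\Psi)$ for some dyadic $\nu\asymp1/k$ with $c/(\Lambda\ell)\le\nu\le1/4$.

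Write $\Psi=(1-e^{3\mathrm i\omega})\Psi_0+\Psi_1$, where $\Psi_0=\sum_sY_se^{\mathrm is\omega}$ runs over the left ends of the negative arcs inside $[2,n]$. For large $n$,
$$\mathbf EA_\nu(\Psi_0)\ge n/3,\qquad\operatorname{Var}A_\nu(\Psi_0)\le2\sum_{s\ne s'}\min\Big\{1,\frac4{\nu^2(s-s')^2}\Big\}\le\frac{Cn}\nu.$$
The remaining arcs and the centring give $\mathbf EA_\nu(\Psi_1)\le C\ell$. So $A_\nu(\Psi_0)\ge n/4$ and $A_\nu(\Psi_1)\le n\nu^2/16$, except with probability at most $C/(n\nu)+C\ell/(n\nu^2)$. Summed over the dyadic $\nu$, this probability is $O(\Lambda^2\ell^3/n)=o(1)$.

Since $|1-e^{3\mathrm i\omega}|\ge\nu$ on $[\nu,2\nu]$, outside the exceptional event we have
$$A_\nu(\Psi)\ge n\nu^2/16\ge cn/(\Lambda\ell)^2\gg\ell.$$

Combining the two ranges gives $\inf_k\hat V(k)^{1/2}\ge(1-o_p(1))|S|$. The interval has radius $z\hat V(k)^{1/2}/n$ with a fixed $z>1$, which proves the claim. ∎

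*Proof of theorem 6.* Let $h$ and $\bar V\ge V_n$ be nonrandom, with $r_n\ll h\ll\bar V^{1/2}$. Let $\Delta_l$ be the sum of $Y_t-S_n/n$ over the $l$-th block. The conditional covariance of the leading term in (11) is $\hat\Sigma=\sum_l\Delta_l\Delta_l^T$. We first prove
$$\hat\Sigma=\Sigma_n+o_p(\bar V).\tag{21}$$

Put $b=\sum_j\tilde c_j\gamma_j-\tilde d$. Since $\tilde c_j-c_j=O_p(n^{-1/2})$, (10) gives
$$\sum_{t\le k}(Z_t-\tilde d)=S_k+kb+O_p(1)\quad\text{uniformly in }k\le n.\tag{22}$$
At $k=n$, the left side has sup norm at most $h/2$. So $S_n+nb=O_p(h)$ and $nb=O_p(\bar V^{1/2})$. By (3), the following holds with probability tending to one:
$$\max_k\Big|\sum_{t\le k}(Z_t-\tilde d)-M_k-kb\Big|_\infty\le h/4.\tag{23}$$

Let $U_t$ be the sum of $D_s+b$ over the indices $s<t$ in the block of $t$. Under (23), $|U_t|_\infty\le2h$ for all $t$. We claim that
$$\sum_tU_tD_t^T=o_p(\bar V).\tag{24}$$

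Fix $\Lambda$. Let $\mathcal G$ be the nonrandom set of grid values $(\tilde c,\tilde d)$ with $\max_j|\tilde c_j-c_j|_\infty\le\Lambda n^{-1/2}$ and $n|b|_\infty\le\Lambda\bar V^{1/2}$. It has at most $C_\Lambda(\bar V^{1/2}/h)^{p_1}$ elements. Consider the event that the actual value lies in $\mathcal G$ and
$$\sum_t\big[|D_t|^2+\mathbf E(|D_t|^2|\mathcal F_{t-1})\big]\le\Lambda\bar V.$$
Its probability is arbitrarily close to one when $\Lambda$ is large.

For each fixed element of $\mathcal G$, the $\tau_l$ are stopping times, so $U_t$ is predictable. Apply (T2) entrywise to $\sum_tU_t\mathbf 1\{|U_t|_\infty\le2h\}D_t^T$, and take a union bound over $\mathcal G$. The probability that the above event occurs and some entry exceeds $\varepsilon\bar V$ in absolute value is at most
$$C_\Lambda(\bar V^{1/2}/h)^{p_1}\exp\big(-\varepsilon^2\bar V/(8\Lambda h^2)\big)\to0.$$
This proves (24).

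Let $\Delta_l'$ be the sum of $D_t+b$ over the $l$-th block. Then
$$\sum_l\Delta_l'\Delta_l'^T=\sum_t(D_t+b)(D_t+b)^T+\sum_t\big[U_t(D_t+b)^T+(D_t+b)U_t^T\big].$$
The terms with an explicit factor $b$ are $O_p(\bar V/n+h\bar V^{1/2})$. By (4) and (24), the whole expression equals $\Sigma_n+o_p(\bar V)$.

Under (23), every block but the last has $|\Delta'_l|_\infty\ge h/2$. So the number of blocks is $O_p(\bar V/h^2)$. The difference $\Delta_l-\Delta_l'$ is an increment of $S_k-M_k-k(b+S_n/n)$. Hence
$$\sum_l|\Delta_l-\Delta_l'|^2=O_p(\bar Vr_n^2/h^2+h^2)=o_p(\bar V),$$
and (21) follows by Cauchy–Schwarz.

*Part 1.* Take $\bar V=V_n$ in (21), and use (11) and the criterion at the start of this appendix.

*Part 2.* By (22) and (3), $\hat R=O_p(\sqrt{V_n})$. Consider any nonrandom height $h'$ with $r_n\ll h'\ll\sqrt{V_n}$. If $\hat R\le h'/2$, then the algorithm with height $h'$ forms a single block, so $\hat\Sigma=0$. By (21), this has probability tending to zero. As $h'$ is arbitrary, $\sqrt{V_n}/\hat R=O_p(1)$.

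Thus, with probability arbitrarily close to one, the selected $h$ is one of boundedly many nonrandom values of order $\sqrt{V_n}/\log n$. Part 1 applies to each of them.

*Part 3.* Taking $\bar V=V_n+\lambda_n^2$ in (21) and using (11) gives the bound on the radius. For the coverage, pass to a subsequence along which either $V_n\gg h^2$ or $V_n=O(h^2)$. In the first case, part 1 shows that the original region already has coverage tending to $1-\beta$. In the second case, lemma 3 gives $nB(\hat a-a)=O_p(h)=o_p(\lambda_n)$, so the enlarged region has coverage tending to one. ∎
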